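# A Short Proof of the Sample Bounds for Large Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Bopardikar, Borri, Hespanha, Prandini and Di Benedetto on the *sampled security policy (SSP) algorithm*. Both of their sample-size bounds are obtained with the original constants and hypotheses. For the high-confidence bound, which is the harder of the two, we keep or discard each sampled column by an independent coin toss and estimate the probability of one event in two ways. This yields the required exponential bound directly. The proof uses no result from scenario optimization, no treatment of degenerate cases, no induction on the sample size, and no binomial coefficients.

*Keywords:* Game theory, Randomized algorithms, Zero-sum games, Scenario approach

## 1. Introduction

This paper concerns the number of samples that a player needs in order to play safely in a zero-sum game that is too large to solve. In the SSP algorithm of Bopardikar et al. (2013), the player solves a small random subgame and uses the resulting policy in the full game. Their main result, Theorem 3.1, says how large the subgame should be so that an opponent who also samples is unlikely to beat its value.

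The published proof imports both bounds of that theorem from the theory of scenario optimization. There, the high-confidence bound is reached in two stages: one proves a tail estimate involving binomial coefficients, and then converts it into an explicit sample size. This raises a question: *can the explicit sample size be read directly from a sampling experiment?*

It can, by the following experiment. A subgame with $m_1$ rows has a solution determined by at most $m_1$ of its columns. If each column is kept with probability $s$, the solution therefore survives with probability at least $s^{m_1}$. But the discarded columns form an independent test of the solution computed from the kept ones, and an unsafe solution is exponentially unlikely to pass that test. Comparing these two probabilities proves the bound.

### Related Work

Bopardikar et al. (2013) group the sampled columns into blocks and invoke Campi and Calafiore (2009, Proposition 3) and Alamo et al. (2010, Theorem 4). The latter rests on the binomial tail bound of Campi and Garatti (2008), whose proof solves a moment problem and then handles degenerate programs by further constructions. Degeneracy cannot be assumed away in a matrix game, since columns may be drawn repeatedly. Calafiore (2026a,b) develops exact laws and sharp binomial bounds for general decision rules.

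The simplest earlier arguments we know that are strong enough for the theorem are those of Berger (2025, Theorem 2) and Calafiore (2026b, equation (8) and the proof of Corollary 2). Berger makes the determining subset unique by an augmentation and then takes a union bound over such subsets. Calafiore deletes one random observation, computes an expectation in two ways, and iterates over the sample size. Both arrive at a ratio of binomial coefficients, which must still be optimized and estimated (see Remark 3.3).

Bousquet et al. (2020, Theorem 15) use omitted samples as an independent test for stable compression schemes, with a fixed family of half-samples. Their proof is short, but for a scheme of size $k$ it gives the risk level $2(k\ln 4+\ln(1/\beta))/(n-2k)$, whose constants are too large for the theorem.

Comparing a sample with a random subsample is a classical method in computational geometry [cf. Clarkson and Shor (1989); Chazelle and Friedman (1990)]. A version with independent coin tosses appears in Har-Peled (2022).

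### Contributions

The contribution is the proof of the high-confidence bound. It applies geometric subsampling to the two-way computation described above. With independent coin tosses both sides of that computation factor, and a suitable bias gives exactly the published constants. We have not found this derivation in the literature.

The other ingredients are known, and we prove them for completeness. Lemma 3.2 is the usual bound on the size of a determining set of constraints [cf. Calafiore and Campi (2005); Calafiore (2010)], proved by the argument of Radon (1921). The first bound of the theorem follows from the standard symmetry argument [cf. Gärtner and Welzl (2001); Calafiore and Campi (2005)]. The closing numerical inequality is the usual inversion of a Chernoff bound, as in Alamo et al. (2010).

### Organization

Section 2 recalls the algorithm and the two notions of security. Section 3 states and proves the theorem, and compares the proof with the shortest earlier route. Section 4 concludes.

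## 2. Problem Formulation

We use the setting and notation of Bopardikar et al. (2013). The game is a real $M\times N$ matrix $A$. Player $\mathsf P_1$ chooses rows and minimizes, while $\mathsf P_2$ chooses columns and maximizes. Write $[n]=\{1,\dots,n\}$, let $\mathcal S_k$ be the probability simplex in $\mathbb R^k$, and let $\mathcal B^{k\times\ell}$ be the set of $k\times\ell$ matrices whose columns are canonical basis vectors. A prime denotes transposition.

Player $\mathsf P_2$ samples $n_2$ columns of $A$, recorded in a random matrix $\Pi_2\in\mathcal B^{N\times n_2}$, and plays a mixture of them:

$$z^*=\Pi_2z_2^*,\qquad z_2^*\in\mathcal S_{n_2}.\tag{1}$$

The rule that selects $z_2^*$ is arbitrary. Player $\mathsf P_1$ proceeds as follows.

**Algorithm 1 [SSP Algorithm]**

1. Draw $\Gamma_1\in\mathcal B^{M\times m_1}$ and $\Pi_1\in\mathcal B^{N\times n_1}$, and form $A_1=\Gamma_1'A\Pi_1$.
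2. Compute
$$\bar V(A_1)=\min_{y\in\mathcal S_{m_1}}\max_{z\in\mathcal S_{n_1}}y'A_1z,\tag{2}$$
and let $y_1^*$ be the minimizer of least Euclidean norm. It exists and is unique because the minimizers form a nonempty compact convex set.
3. Play $y^*=\Gamma_1y_1^*$.

The *algorithm* is $\epsilon$-secure for $\mathsf P_1$ with confidence $1-\delta$ if

$$\mathrm P\big(y^{*\prime}Az^*\le\bar V(A_1)+\epsilon\big)\ge1-\delta.\tag{3}$$

A particular *policy $y^*$ with value $\bar V(A_1)$* is $\epsilon$-secure with confidence $1-\delta$ if

$$\mathrm P\big(y^{*\prime}Az^*\le\bar V(A_1)+\epsilon\ \big|\ y^*,\bar V(A_1)\big)\ge1-\delta.\tag{4}$$

**Assumption 2.1 (Independence)** *The matrices $\Gamma_1,\Pi_1,\Pi_2$ are independent, and the columns of each are independent and identically distributed (i.i.d.).* □

## 3. Bounds for Probabilistic Guarantees

**Theorem 3.1 (SSP Algorithm; Bopardikar et al., 2013)** *Let Assumption 2.1 hold, and let the columns of $\Pi_1$ and $\Pi_2$ have the same distribution. Fix $\delta,\beta\in(0,1)$ and an integer $\bar n_2\ge n_2$.*

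*(i) If*

$$n_1=\Big\lceil\frac{m_1+1}{\delta}-1\Big\rceil\bar n_2,\tag{5}$$

*then the SSP algorithm is $(\epsilon=0)$-secure for $\mathsf P_1$ with confidence $1-\delta$.*

*(ii) If*

$$n_1=\Big\lceil\frac1\delta\Big(m_1+\sqrt{2m_1\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\Big\rceil\bar n_2,\tag{6}$$

*then, with probability larger than $1-\beta$, the policy $y^*$ with value $\bar V(A_1)$ is $(\epsilon=0)$-secure for $\mathsf P_1$ with confidence $1-\delta$.* □

Part (i) averages over the samples of both players. Part (ii) says that, except with probability less than $\beta$, the one policy computed by $\mathsf P_1$ is safe against a fresh sample of $\mathsf P_2$. Both parts come from one deterministic fact, which we prove first.

### 3.1. Columns that Determine the Solution

A *pair* is a point $\theta=(y,v)\in\mathcal S_{m_1}\times\mathbb R$. A column $a\in\mathbb R^{m_1}$ *violates* $\theta$ if $y'a>v$. One pair is *better* than another if it has smaller $v$, or the same $v$ and smaller $\|y\|$.

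Given columns $a_1,\dots,a_n$ and a nonempty $J\subseteq[n]$, let $\theta_J$ be the best pair violated by no $a_j$ with $j\in J$. This is precisely the policy and value that Step 2 returns for the columns in $J$.

**Lemma 3.2** *For any $a_1,\dots,a_n\in\mathbb R^{m_1}$ there is a nonempty set $B\subseteq[n]$ with $|B|\le m_1$ such that $\theta_J=\theta_{[n]}$ whenever $B\subseteq J\subseteq[n]$.* □

*Proof of Lemma 3.2:* Put $\theta_0=\theta_{[n]}$. The set $G$ of pairs better than $\theta_0$ is nonempty and convex, and each of its points is violated by some $a_j$. Choose a minimal $B\subseteq[n]$ such that each point of $G$ is violated by some $a_j$ with $j\in B$. If $J\supseteq B$, the columns in $J$ allow $\theta_0$ and exclude every better pair, so $\theta_J=\theta_0$.

By minimality, for each $i\in B$ there is a pair $\theta_i\in G$ violated by no $a_j$ with $j\in B\setminus\{i\}$. Suppose $|B|>m_1$. Then $\theta_0$ and the $\theta_i$ are at least $m_1+2$ points in an affine space of dimension $m_1$, so they are affinely dependent. Separating the positive and negative coefficients of a dependence gives two disjoint groups of these points whose convex hulls share a point $\xi$.

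One group omits $\theta_0$, so $\xi\in G$. For each $i\in B$, one group omits $\theta_i$, so $a_i$ does not violate $\xi$. This contradicts the choice of $B$. ■

### 3.2. Random Subsets of Columns

*Proof of Theorem 3.1:* It suffices to prove the probability bounds for each fixed realization of $\Gamma_1$. The columns of $\Gamma_1'A\Pi_1$ and $\Gamma_1'A\Pi_2$, which we call the columns of $\mathsf P_1$ and of $\mathsf P_2$, are then i.i.d. vectors in $\mathbb R^{m_1}$. Let $\theta^*=(y_1^*,\bar V(A_1))$. By (1),

$$y^{*\prime}Az^*>\bar V(A_1)\quad\Longrightarrow\quad\text{some column of }\mathsf P_2\text{ violates }\theta^*.\tag{7}$$

*Part (i).* Generate the two samples by drawing $n=n_1+n_2$ i.i.d. columns, dealing a uniformly random set $J$ of $n_1$ of them to $\mathsf P_1$, and dealing the rest to $\mathsf P_2$. Choose $B$ from Lemma 3.2 before the deal. If $B\subseteq J$, then $\theta^*=\theta_J=\theta_{[n]}$, which none of the $n$ columns violates.

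Each index of $B$ goes to $\mathsf P_2$ with probability $n_2/n$. Hence the event on the right of (7) has probability at most $m_1n_2/n$. This is less than $\delta$, since (5) gives $n\ge(m_1+1)n_2/\delta$.

*Part (ii).* Set

$$\eta=\frac{\delta}{\bar n_2},\qquad t=m_1+\sqrt{2m_1\ln\tfrac1\beta}+\ln\tfrac1\beta,\qquad s=\frac{m_1}{t}\in(0,1),$$

so that (6) gives $\eta n_1\ge t$. Call a pair *bad* if a fresh column violates it with probability greater than $\eta$. For $\theta^*$ this probability depends only on $(y^*,\bar V(A_1))$, which is independent of $\Pi_2$. Thus, if $\theta^*$ is not bad, (7) and the union bound give (4) with $\epsilon=0$, because $n_2\eta\le\delta$. It remains to show that $\mathrm P(\theta^*\text{ is bad})<\beta$.

Keep each of the $n_1$ columns of $\mathsf P_1$ with probability $s$, using coin tosses independent of each other and of the columns. Let $J$ be the set of kept indices, and consider the event

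$$E=\{J\ne\emptyset,\ \theta_J\text{ is bad, and no discarded column violates }\theta_J\}.$$

First condition on the columns, and choose $B$ for them from Lemma 3.2. If $\theta^*$ is bad and all of $B$ is kept, then $\theta_J=\theta^*$ and $E$ occurs. Therefore

$$\mathrm P(E)\ge s^{m_1}\,\mathrm P(\theta^*\text{ is bad}).\tag{8}$$

Now condition instead on $J$ and the kept columns. The discarded columns are still i.i.d. with their original distribution, so each fails to violate a bad $\theta_J$ with probability at most $1-\eta$. Therefore

$$\mathrm P(E)\le\mathbb E\big[(1-\eta)^{n_1-|J|}\big]=\big(1-(1-s)\eta\big)^{n_1}\le e^{-(1-s)t}=e^{m_1-t}.\tag{9}$$

Finally, let $u=\sqrt{2\ln(1/\beta)/m_1}$. Then $1/s=1+u+u^2/2<e^u$ and $t=m_1+m_1u+\ln(1/\beta)$. Combining (8) and (9),

$$\mathrm P(\theta^*\text{ is bad})\le s^{-m_1}e^{m_1-t}<e^{m_1u+m_1-t}=\beta.\qquad\blacksquare$$

**Remark 3.3 (Comparison with the shortest earlier route)** Starting from Lemma 3.2, the arguments of Berger (2025) and Calafiore (2026b) lead to

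$$\mathrm P(\theta^*\text{ is bad})\le\min_{m_1\le r\le n_1}\binom{n_1}{m_1}\binom{r}{m_1}^{-1}(1-\eta)^{n_1-r}.\tag{10}$$

Part (ii) can also be deduced from (10). One takes $r=\lfloor m_1/\eta\rfloor$, writes the bound as $\prod_{j=r+1}^{n_1}(1-\eta)/(1-m_1/j)$, bounds each factor by $e^{m_1/j-\eta}$, and compares the sum of the exponents with an integral. The outcome is the same quantity $s^{-m_1}e^{m_1-t}$ as above.

The two lines (8) and (9) replace both the proof of (10) and this estimation. They do not recover (10) itself or the sharp binomial tail, and the theorem needs neither. □

**Remark 3.4 (Scope of the proof)** Since the columns are never grouped into blocks, $n_1$ need not be a multiple of $\bar n_2$. Part (i) holds whenever $n_1\ge(m_1/\delta-1)n_2$, and part (ii) holds whenever $n_1\ge t\,n_2/\delta$. Moreover, the proof uses only that the sampled columns are i.i.d. vectors in $\mathbb R^{m_1}$. It therefore also covers games with infinite policy sets, under the usual measurability conventions. □

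## 4. Conclusions and Future Directions

Both guarantees for the SSP algorithm follow from asking whether a random subset of the columns contains the at most $m_1$ columns that determine the solution. A random deal between the two players gives (5), and independent coin tosses give (6).

A natural next question is whether coin tosses give equally direct explicit bounds when $\mathsf P_1$ may remove some unfavorable columns before solving the subgame.
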